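\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathsf Z}
\newcommand{\W}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\A}{\mathsf A}
\newcommand{\I}{\mathsf I}
\renewcommand{\H}{\mathsf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Co}[Th]{Corollary}
\newtheorem{As}[Th]{Assumption}
\theoremstyle{definition}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Rem}[Th]{Remark}

\title{Local Norms in High Dimensions:\\ The Cube-Root Rate of Empirical Risk Minimization}
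\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If each loss is strongly convex and Lipschitz in its own data-dependent seminorm, then empirical risk minimization over a convex set in $\R^d$ is known to have excess risk $O(d/n)$. We ask what happens when $d$ is much larger than $n$ and the set is an ellipsoid. We show that, with probability at least $1-\delta$, every empirical risk minimizer has excess risk
\[
O\left(\frac1{n^{1/3}}+\sqrt{\frac{\log(d/\delta)}n}\right),
\]
whereas general bounded exp-concave losses require $n\gtrsim d$. At constant confidence this rate is attained for all $d\geq n^3$. A fixed distribution, however, can attain the term $n^{-1/3}$ only at exceptional sample sizes. If the risk is averaged over $M\leq n$ consecutive sample sizes, this term becomes $\min\{n^{-1/3},n^{-1/4}M^{-1/8}\}$, which is $n^{-3/8}$ for $M=n$. This is again sharp up to constant factors, for every $M$.
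\end{abstract}

\section{Problem statement}

Let $\W\subset\R^d$ be compact and convex, let $Z,Z_1,Z_2,\dots$ be independent elements of a set $\Z$ with a common law $P$, and let $f(w,z)$ be a loss which is convex in $w$. Put
\[
F(w)=Pf(w,Z),\qquad \widehat F_n(w)=P_nf(w,Z)=\frac1n\sum_{i=1}^nf(w,Z_i),
\]
and fix a minimizer $w^*$ of $F$ on $\W$. Any minimizer $\widehat w_n$ of $\widehat F_n$ on $\W$ is called an empirical risk minimizer (ERM).

\citet{pz23} singled out the exp-concave losses that carry a \emph{local norm}, that is, a data-dependent seminorm in which the loss is both $\sigma$-strongly convex and $L$-Lipschitz. For such losses they proved that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:pz}
F(\widehat w_n)-F(w^*)\lesssim\frac{L^2(d+\log(1/\delta))}{\sigma n}.
\end{equation}
Their assumption does not refer to any fixed norm on $\R^d$. Consequently, the worst-case excess risk of ERM under this assumption is an affine invariant of $\W$. The bound \eqref{eq:pz} estimates this invariant by the dimension alone and is vacuous for $d\geq n$. For a cube nothing better is possible (Example \ref{ex:cube}). We study the most common reference set, the Euclidean ball, or equivalently any ellipsoid:
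\begin{center}
\emph{Does a local norm force ERM over a ball to generalize when $d\gg n$? If so, at what rate?}
\end{center}

\paragraph{Contributions.}
Theorem \ref{th:upper} shows that $n\gg\log d$ observations are enough, without smoothness and without any condition on the rank or the spectrum of the local norms. Thus local norms reduce the sample complexity of ERM exponentially in comparison with exp-concavity alone. The rate, however, is not the $n^{-1/2}$ familiar from linear prediction. For $d\geq n^3$ we determine it up to constant factors: it is $n^{-1/3}+\sqrt{(\log d)/n}$. We also determine for how many consecutive sample sizes a single problem can remain this hard (Theorems \ref{th:window} and \ref{th:lower}). The exponent $1/3$ can persist for about $n^{2/3}$ of them, while on average over $[n,2n)$ the sharp exponent is $3/8$.

\paragraph{Notation.}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We write $\|\cdot\|$ for the Euclidean norm, $\I$ for the identity matrix, $\preceq$ for the positive semidefinite order, and $\|w\|_\A^2=w^\top\A w$ for $\A\succeq0$. The indicator of an event is $\ind\{\cdot\}$, and $S\triangle T$ is the symmetric difference of two sets. An ellipsoid is the image of the closed unit ball under an invertible affine map.

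\paragraph{Structure of the paper.}
Section \ref{sec:related} reviews earlier work, and Section \ref{sec:main} contains the results. The two upper bounds are proved in Sections \ref{sec:upper} and \ref{sec:window}, and the lower bound in Section \ref{sec:lower}. Two routine proofs are given in the Appendix.

\section{Related work}
\label{sec:related}

Bounds of order $d/n$ for exp-concave losses were obtained in expectation by \citet{koren15} and \citet{gonen18}, and with high probability, up to a logarithm, by \citet{mehta17}. The closest work to ours is that of \citet{pz23}, whose model we use. It contains two classical cases in which the dimension can be removed. For generalized linear models the local norms have rank one, and the contraction inequality gives the rate $n^{-1/2}$ on the ball. For $d\geq\sqrt n$ this is optimal already for the squared loss \citep{shamir15}; see \citet{agarwal18} for bounds in terms of an effective dimension. If all local norms coincide, then ERM is uniformly stable and has rate $1/n$ \citep{bousquet02,shalev09}. The corresponding high probability bound is due to \citet{klochkov21}, and \citet{nguyen26} removed a logarithm from it. Neither approach covers local norms that are random, degenerate and of high rank. In that case ERM need not be stable, and the vector contraction inequality of \citet{maurer16} loses the square root of the rank.

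For general convex Lipschitz losses on the ball, regularized ERM has rate $n^{-1/2}$, while ERM itself may fail. \citet{shalev09} showed this in dimension exponential in $n$, \citet{feldman16} in dimension linear in $n$, and \citet{burla26} in linear dimension with a unique ERM. \citet{carmon24} proved the matching upper bound $d/n+n^{-1/2}$, up to a logarithm. Theorem \ref{th:upper} implies that a constant excess risk in subexponential dimension is incompatible with local norms.

We borrow several ideas from these papers. The nonnegative version of the excess loss in Section \ref{sec:upper} is from \citet{carmon24}. Our lower bound of order $\sqrt{(\log d)/n}$ adapts the example of \citet{shalev09}. Codes were introduced into such lower bounds by \citet{feldman16}, and \citet{burla26} force the minimizer to be a codeword that encodes the sample. Our main construction shares this last feature. What is new is a multiscale code which achieves it although every loss must be curved in every direction in which it varies. Finally, the risk of ERM is known not to be monotone in the sample size \citep{loog19}. Our results show that the worst case in our model is always due to this phenomenon when $d\geq n^3$ is polynomial in $n$.

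\section{Main results and examples}
\label{sec:main}

All functions of $z$ are assumed to be measurable, and $f(w,Z)$ to be integrable.

\begin{As}
\label{as:local}
There are constants $\sigma,L>0$ and matrices $\H_z\succeq0$, $z\in\Z$, such that, with $\|\cdot\|_z=\|\cdot\|_{\H_z}$, for every $z\in\Z$:
\begin{itemize}
\item the function $f(w,z)-\frac\sigma2\|w\|_z^2$ is convex in $w\in\W$;
\item $|f(u,z)-f(v,z)|\leq L\|u-v\|_z$ for all $u,v\in\W$.
\end{itemize}
\end{As}

Assumption 3.1 of \citet{pz23} asks instead for one matrix $\H$ for each sample, such that $\widehat F_n$ is $\sigma$-strongly convex in $\|\cdot\|_\H$ and $P_n(f(u,Z)-f(v,Z))^2\leq L^2\|u-v\|_\H^2$. When it is imposed on all samples, it is equivalent to ours. In one direction take $\H=P_n\H_Z$, and in the other take the sample $(z,\dots,z)$.

\begin{Prop}
\label{prop:normal}
Let $\W$ be an ellipsoid and let Assumption \ref{as:local} hold. After an affine change of the variable $w$ and a multiplication of $f$ by $\sigma/L^2$, the set $\W$ is the unit ball and the assumption holds with $\sigma=L=1$. In this normalization $\H_z\preceq\I$ for all $z$. In particular, $f(\cdot,z)$ is $1$-Lipschitz in the Euclidean norm.
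\end{Prop}

The proof is in Appendix \ref{app:aux}. Our first result is a high probability bound.

\begin{Th}
\label{th:upper}
Let $\W\subset\R^d$ be an ellipsoid and let Assumption \ref{as:local} hold. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every ERM satisfies
\[
F(\widehat w_n)-F(w^*)\lesssim\frac{L^2}\sigma\left(\frac1{n^{1/3}}+\sqrt{\frac{\log(d/\delta)}n}\right).
\]
\end{Th}

At constant confidence this improves on \eqref{eq:pz} as soon as $d\gg n^{2/3}$. Note that the confidence level does not affect the order of the bound as long as $\delta\geq\exp(-n^{1/3})$.

To describe how the risk varies with the sample size, let
\[
\cE_k=\E\max_{\widehat w_k}F(\widehat w_k)-F(w^*),
\]
where the maximum is over all ERMs based on $k$ observations. For integers $1\leq M\leq n$ put
\[
\psi(n,M,d)=\min\left\{1,\ \min\left\{\frac1{n^{1/3}},\frac1{n^{1/4}M^{1/8}}\right\}+\sqrt{\frac{\log d}n}\right\}.
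\]

\begin{Th}
\label{th:window}
Under the conditions of Theorem \ref{th:upper}, for all $1\leq M\leq n$,
\[
\frac1M\sum_{k=n}^{n+M-1}\cE_k\lesssim\frac{L^2}\sigma\,\psi(n,M,d).
\]
\end{Th}

Our main result is that this bound is attained for every $M$, and not because of an unfavorable choice among several minimizers.

\begin{Th}
\label{th:lower}
There is an absolute constant $n_0$ with the following property. Let $n\geq n_0$, $1\leq M\leq n$, $d\geq n^3$ and $\sigma,L>0$, and let $\W\subset\R^d$ be an ellipsoid. There exist a distribution $P$ and a loss satisfying Assumption \ref{as:local} such that, for each $k\in\{n,\dots,n+M\}$, the ERM $\widehat w_k$ is unique and, with probability at least $1-4/n$,
\[
F(\widehat w_k)-F(w^*)\gtrsim\frac{L^2}\sigma\,\psi(n,M,d).
\]
\end{Th}

Taking $M=1$ and $M=n$, we obtain two different exponents.

\begin{Co}
\label{co:rates}
Let $n\geq n_0$ and $n^3\leq d\leq\exp(n^{1/4})$, and let $\W\subset\R^d$ be an ellipsoid. With the suprema taken over all $P$ and all $f$ satisfying Assumption \ref{as:local},
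\[
\sup_{P,f}\ \cE_n\asymp\frac{L^2}{\sigma n^{1/3}}
\qquad\text{and}\qquad
\sup_{P,f}\ \frac1n\sum_{k=n}^{2n-1}\cE_k\asymp\frac{L^2}{\sigma n^{3/8}}.
\]
\end{Co}

The first example below is an application. The other two show that neither the local norm nor a condition on the shape of $\W$ can be dispensed with.

\begin{Ex}[Vector-valued regression]
Let $\W$ be the unit ball and $Z=(X,Y)$, where $X\in\R^{q\times d}$ has operator norm at most one. Let $f(w,Z)=\ell(Xw,Y)$, where $\ell(\cdot,y)$ is $\sigma$-strongly convex and $L$-Lipschitz on the unit ball of $\R^q$. For instance, $\ell(u,y)=\|u-y\|+\frac12\|u-y\|^2$ with $\|y\|\leq1$ has $\sigma=1$ and $L=3$. Assumption \ref{as:local} holds with $\H_Z=X^\top X$, and the bound of Theorem \ref{th:upper} does not depend on $q$. In contrast, both \eqref{eq:pz} and the contraction bound $\sqrt{q/n}$ are vacuous when $q,d\geq n$.
\end{Ex}

\begin{Ex}[Exp-concavity is not enough]
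This is a variant of the example of \citet{feldman16}. Take $e^{cd}$ unit vectors with pairwise inner products at most $1/2$, let $Z$ be a uniformly random subset of them, and on the unit ball put $f(w,Z)=\max_{v\in Z\cup\{0\}}(\ip vw-1/2)_+^2$. This loss is bounded and Lipschitz. It is also $\frac12$-exp-concave, since $e^{-t^2/2}$ is concave and decreasing on $[0,1]$. If $n\leq cd$, then with high probability one of the vectors belongs to none of $Z_1,\dots,Z_n$. That vector is an ERM with excess risk $1/8$.
\end{Ex}

\begin{Ex}[The cube]
\label{ex:cube}
Let $\W=[-1,1]^d$ and $f(w,(j,y))=(w_j-y)^2$, where $(j,y)$ is uniform on $\{1,\dots,d\}\times\{-1,1\}$. Assumption \ref{as:local} holds with $\|w\|_{(j,y)}=|w_j|$, $\sigma=2$ and $L=4$. If $\nu$ is the number of observations with $j=1$, then $\cE_n=\E[1/\max\{\nu,1\}]\geq d/(n+d)$ by Jensen's inequality. So \eqref{eq:pz} is sharp for all $d\leq n$.
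\end{Ex}

\paragraph{On regularization and learning curves.}
By Proposition \ref{prop:normal} and \citet{shalev09}, regularized ERM has expected excess risk $O(L^2/(\sigma\sqrt n))$ in our setting. Hence ERM over the ball is polynomially suboptimal, although for generalized linear models it attains this rate. The gap is caused by nonsmooth losses (Remark \ref{rem:smooth}). Furthermore, consider any problem that attains the first rate in Corollary \ref{co:rates}. Theorem \ref{th:window}, applied with $\lfloor n/2\rfloor$ in place of both $n$ and $M$, gives some $k<n$ with $\cE_k\lesssim n^{-1/24}\cE_n$. Every worst-case problem therefore has a learning curve which rises by a polynomial factor.

\section{Proof of Theorem \ref{th:upper}}
\label{sec:upper}

In this section and the next we use the normalization of Proposition \ref{prop:normal}, so the excess risk never exceeds $2$. With $\Sigma=P\H_Z$, Jensen's inequality gives
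\begin{equation}
\label{eq:lip}
|F(u)-F(v)|\leq\|u-v\|_\Sigma\quad\text{for all }u,v\in\W.
\end{equation}
We compare ERM with a regularized estimator that appears only in the analysis. For integers $1\leq m\leq k$ let
\[
R_k(w)=\sum_{i=1}^kf(w,Z_i)+\frac m2\|w\|^2,\qquad v_k=\argmin_{w\in\W}R_k(w),\qquad\A_k=\sum_{i=1}^k\H_{Z_i}+m\I.
\]
Since $R_k-\frac12\|\cdot\|^2_{\A_k}$ is convex and $v_k$ minimizes $R_k$ over a convex set,
\begin{equation}
\label{eq:growth}
R_k(w)-R_k(v_k)\geq\frac12\|w-v_k\|_{\A_k}^2\geq\frac m2\|w-v_k\|^2\quad\text{for all }w\in\W.
\end{equation}

\begin{Lem}
\label{lem:compare}
The event $\Omega_k=\{k\Sigma\preceq2\A_k\}$ has probability at least $1-de^{-m/16}$. On this event every ERM satisfies $F(\widehat w_k)\leq F(v_k)+\sqrt{2m/k}$.
\end{Lem}

Lemma \ref{lem:compare} is proved in Appendix \ref{app:aux}. It remains to bound the risk of $v_n$. General stability bounds would contribute a term $\log(1/\delta)/m$ and lead to $(\log(1/\delta)/n)^{1/3}$. We avoid this by using the fact that $F(v_n)$ is much more stable than the individual losses are.

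\begin{Lem}
\label{lem:ridge}
If $n^{1/3}\leq m\leq n$, then $\P\big(F(v_n)-F(w^*)>40\sqrt{m/n}\big)\leq5de^{-m/16}$.
\end{Lem}

To deduce the theorem, take $m=\lceil n^{1/3}+16\log(6d/\delta)\rceil$. If $m\leq n$, the two lemmas show that, with probability at least $1-\delta$, every ERM has excess risk at most $42\sqrt{m/n}$. If $m>n$, this bound is trivial. \qed

\subsection{Proof of Lemma \ref{lem:ridge}}

We need the following optimality condition. Let $Q$ be a distribution on $\Z$, let $\lambda\geq0$, and let $w_0$ minimize $Qf(w,Z)+\frac\lambda2\|w\|^2$ over $\W$. Then there is a measurable $g:\Z\to\R^d$ with $\|g\|\leq1$ such that, for $Q$-almost all $z$ and all $w\in\W$,
\begin{equation}
\label{eq:foc}
f(w,z)\geq f(w_0,z)+\ip{g(z)}{w-w_0}\quad\text{and}\quad\ip{Qg+\lambda w_0}{w-w_0}\geq0.
\end{equation}
Indeed, each loss extends to a convex $1$-Lipschitz function on $\R^d$, and every subgradient of an expectation of such functions is an expectation of subgradients \citep{bertsekas73,carmon24}.

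Apply \eqref{eq:foc} with $Q=P$, $\lambda=0$ and $w_0=w^*$, and set
\[
D(w,z)=f(w,z)-f(w^*,z)-\ip{g(z)-Pg}{w-w^*}.
\]
Then $0\leq D\leq6$, the function $D(\cdot,z)$ is $3$-Lipschitz, and $PD(w,Z)=F(w)-F(w^*)$. Write $v=v_n$, $X=F(v)-F(w^*)$ and $\eps=\sqrt{m/n}$. Our conditions on $m$ mean that $1/m\leq\eps\leq1$.

The inequality $R_n(v)\leq R_n(w^*)$ gives $P_nD(v,Z)\leq m/(2n)+2\|P_ng-Pg\|$. The last norm has expectation at most $n^{-1/2}\leq\eps$, and it changes by at most $2/n$ when one observation is changed. By the bounded differences inequality,
\begin{equation}
\label{eq:emp}
\P\big(P_nD(v,Z)>5\eps\big)\leq e^{-m/2}.
\end{equation}

Let $Z'\sim P$ be independent of the sample, and let $v^i$ and $X^i$ be the versions of $v$ and $X$ with $Z_i$ replaced by $Z'$. By \eqref{eq:growth} and the optimality of $v^i$ for the modified sample,
\[
\frac m2\|v^i-v\|^2\leq\frac12\|v^i-v\|_{\A_n}^2\leq f(v^i,Z_i)-f(v,Z_i)+f(v,Z')-f(v^i,Z')\leq2\|v^i-v\|.
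\]
Thus $\|v^i-v\|\leq4/m$ and $\|v^i-v\|_{\A_n}^2\leq16/m$. The first bound yields $D(v,Z')\leq D(v^i,Z')+12\eps$. The second one, together with \eqref{eq:lip}, shows that on $\Omega_n$
\[
|X^i-X|\leq\sqrt{\frac{32}{mn}}\leq h,\quad\text{where }h=\frac{6\eps}m.
\]
Since $\E[D(v,Z')\mid Z_1,\dots,Z_n]=X$ and $D\geq0$, for every $x>0$ we get
\begin{align*}
x\,\P(\{X>x\}\cap\Omega_n)&\leq\E\big[D(v,Z')\,\ind\{X>x\}\,\ind\{\Omega_n\}\big]\\
&\leq\E\big[(D(v^i,Z')+12\eps)\,\ind\{X^i>x-h\}\big]\\
&=\E\big[(D(v,Z_i)+12\eps)\,\ind\{X>x-h\}\big].
\end{align*}
Average over $i$. By \eqref{eq:emp}, the result is at most $17\eps\,\P(X>x-h)+6e^{-m/2}$. For $x\geq34\eps$ we have $6e^{-m/2}/x\leq me^{-m/2}\leq e^{-m/16}$, and hence
\[
\P(X>x)\leq\tfrac12\P(X>x-h)+2de^{-m/16}.
\]
Recursions of this kind are familiar from bounded size-bias couplings \citep{arratia15}. Since $mh=6\eps$, we may iterate $m$ times starting from $x=40\eps$. This gives $\P(X>40\eps)\leq2^{-m}+4de^{-m/16}\leq5de^{-m/16}$. \qed

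\begin{Rem}[Smooth losses]
\label{rem:smooth}
Suppose that the losses are differentiable, take $g(z)=\nabla f(w^*,z)$, and assume that $B(w,z)=f(w,z)-f(w^*,z)-\ip{g(z)}{w-w^*}$ is at most $\frac\kappa2\|w-w^*\|_z^2$. Since also $B(w,z)\geq\frac12\|w-w^*\|_z^2$, on $\Omega_n$ we have $PB(w,Z)\leq2\kappa P_nB(w,Z)+4\kappa m/n$ for all $w$. The same inequality holds for $D$, which exceeds $B$ by a nonnegative term that does not depend on $z$. As $P_nD(\widehat w_n,Z)\leq2\|P_ng-Pg\|$, the choice $m=\lceil16\log(2dn)\rceil$ gives $\cE_n\lesssim\kappa\,(n^{-1/2}+(\log d)/n)$.
\end{Rem}

\section{Proof of Theorem \ref{th:window}}
\label{sec:window}

The bound with $n^{-1/3}$ follows by integrating the tail in Theorem \ref{th:upper}, so we only need the bound with $n^{-1/4}M^{-1/8}$. The idea is that whenever a new observation moves $v_k$, the optimal value
\[
a_k=\frac1k\,\E R_k(v_k)
\]
has to increase, and this value cannot increase much over $M$ steps. We keep $m\leq n$ fixed as $k$ varies.

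\begin{Lem}
\label{lem:budget}
For $1\leq M\leq n$ we have $a_{n+M}-a_n\leq2\sqrt M/n$.
\end{Lem}

\begin{proof}
Let $N=n+M$, and apply \eqref{eq:foc} with $Q=P_N$, $\lambda=m/N$ and $w_0=v_N$. Let $P_I$ be the empirical measure of a uniformly random subset $I\subset\{1,\dots,N\}$ of size $n$, independent of the data. For every $w\in\W$,
\begin{align*}
P_If(w,Z)+\frac m{2n}\|w\|^2&\geq P_If(v_N,Z)+\frac m{2N}\|v_N\|^2+\Big\langle P_Ig+\frac mNv_N,\,w-v_N\Big\rangle\\
&\geq P_If(v_N,Z)+\frac m{2N}\|v_N\|^2-2\|P_Ig-P_Ng\|.
\end{align*}
Minimizing over $w$ and taking expectations, we find that $a_n\geq a_N-2\E\|P_Ig-P_Ng\|$. Conditionally on the data, the variance formula for sampling without replacement gives $\E\|P_Ig-P_Ng\|^2\leq\frac1n\cdot\frac{N-n}{N-1}\leq M/n^2$.
\end{proof}

Let $n\leq k<n+M$. Since $v_{k+1}$ is a symmetric function of $Z_1,\dots,Z_{k+1}$, we have $\E f(v_{k+1},Z_{k+1})=\E\widehat F_{k+1}(v_{k+1})\leq F(w^*)+m/(2n)$. Therefore
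\begin{equation}
\label{eq:loo}
\E F(v_k)=\E f(v_k,Z_{k+1})\leq F(w^*)+\frac m{2n}+\E\|v_{k+1}-v_k\|.
\end{equation}
By the same symmetry, $\E R_k(v_{k+1})=ka_{k+1}+\frac m{2(k+1)}\E\|v_{k+1}\|^2$. We apply \eqref{eq:growth} with $w=v_{k+1}$, take expectations, and divide by $k\leq2n$ to obtain
\[
\frac m{4n}\,\E\|v_{k+1}-v_k\|^2\leq a_{k+1}-a_k+\frac m{2n^2}.
\]
Summing over $k$ and using Lemma \ref{lem:budget}, we get
\[
\frac1M\sum_{k=n}^{n+M-1}\E\|v_{k+1}-v_k\|^2\leq\frac8{m\sqrt M}+\frac2n.
\]
Now Lemma \ref{lem:compare}, inequality \eqref{eq:loo} and the Cauchy--Schwarz inequality yield
\[
\frac1M\sum_{k=n}^{n+M-1}\cE_k\leq\sqrt{\frac{2m}n}+2de^{-m/16}+\frac m{2n}+\sqrt{\frac8{m\sqrt M}+\frac2n}.
\]
Choose $m=\lceil n^{1/2}M^{-1/4}+16\log(dn)\rceil$. If $m\leq n$, the right-hand side is $O(\sqrt{m/n})$. If $m>n$, the left-hand side is trivially $O(\sqrt{m/n})$. Finally, $\sqrt{m/n}\lesssim n^{-1/4}M^{-1/8}+\sqrt{(\log d)/n}$, because $\log n\lesssim n^{1/4}\leq n^{1/2}M^{-1/4}$. \qed

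\section{Proof of Theorem \ref{th:lower}}
\label{sec:lower}

The transformation in Proposition \ref{prop:normal} is invertible. It is therefore enough to work on the unit ball, with $\sigma$ and $L$ equal to any absolute constants. We construct one problem for each of the two terms of $\psi$, and the theorem follows by taking the harder one. Throughout, $n$ is sufficiently large, and the $o(\cdot)$ terms are uniform in $M$ and $d$.

\subsection{The polynomial term}

Replacing $M$ by $\max\{M,n^{2/3}\}$, we may assume that $M$ is a real number in $[n^{2/3},n]$. Put
\[
\mu=n^{-1/2}M^{-1/4},\qquad\eta=\mu n^{-1/8},\qquad c_0=e^{-8}/8.
\]
We aim at an excess risk of order $\sqrt\mu$, and we will use the relations
\begin{equation}
\label{eq:mu}
n^{-3/4}\leq\mu\leq n^{-2/3},\qquad\mu M\geq1,\qquad\mu^2M=\sqrt M/n.
\end{equation}
Let $P$ be uniform on $\Z=\{1,\dots,n^3\}$, and let $\cS=\{S\subset\Z:n\leq|S|\leq n+M\}$. The next lemma assigns a codeword $w_S$ to each potential sample $S$. It also provides test vectors $u_{S,z}$, which detect whether another codeword disagrees with $S$ about $z$.

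\begin{Lem}
\label{lem:code}
There exist a function $G$, unit vectors $w_S\in\R^d$, orthogonal projectors $\Pi_z$, and vectors $u_{S,z}$ in the range of $\Pi_z$, indexed by $S\in\cS$ and $z\in\Z$, with the following properties. Put $\H_z=\Pi_z+\mu\I$ and $\bar u_S=|S|^{-1}\sum_{z\in S}u_{S,z}$. For all $S,T\in\cS$ and $z\in\Z$, with $j=|S\triangle T|$:
\begin{itemize}
\item[(a)] $\big|\ip{u_{S,z}}{w_T}-G(j)\,\ind\{z\notin S\triangle T\}\big|\leq\eta$;
\item[(b)] if $z\in S\cap T$, then $\|w_S-w_T\|_z^2\leq4\mu^2\min\{j,M\}+\eta$;
\item[(c)] $\|u_{S,z}\|^2\leq2$, \ $\|\bar u_S\|^2\leq3\mu$, \ $\|w_S\|_z^2\leq3\mu$, \ and \ $P\H_Z\preceq3\mu\I$;
\item[(d)] $G(0)\geq\sqrt\mu/2$ \ and \ $G(j)\geq c_0\sqrt M/\max\{j,M\}$.
\end{itemize}
\end{Lem}

We prove Lemma \ref{lem:code} in Section \ref{sec:code}. Set $\sigma=c_0/32$ and $\varphi(S)=2\sigma\mu^2(|S|-n)$, so that $0\leq\varphi(S)\leq n^{-1/2}$. Define the loss by
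\[
f(w,z)=\max_{S\in\cS}q_{S,z}(w),\qquad
q_{S,z}(w)=
\begin{cases}
\varphi(S)+\ip{\bar u_S-u_{S,z}}w+\frac\sigma2\|w-w_S\|_z^2,&z\in S,\\[3pt]
\ip{u_{S,z}}w+\frac\sigma2\big(\|w\|_z^2-3\mu\big),&z\notin S.
\end{cases}
\]
The pieces of the first kind will certify that $w_S$ nearly minimizes the empirical risk of the sample $S$. Those of the second kind make $w_S$ bad on new observations.

The function $f(\cdot,z)-\frac\sigma2\|\cdot\|_z^2$ is a maximum of affine functions, so it is convex. By (c), for every $x\in\R^d$,
\[
|\ip{u_{S,z}}x|\leq\sqrt2\,\|\Pi_zx\|\leq\sqrt2\,\|x\|_z,\qquad|\ip{\bar u_S}x|\leq\sqrt{3\mu}\,\|x\|\leq\sqrt3\,\|x\|_z.
\]
Since $\H_z\preceq2\I$, the quadratic terms are $2\sqrt2\,\sigma$-Lipschitz in $\|\cdot\|_z$ on the ball. Thus Assumption \ref{as:local} holds with $L=4$. The ERM is unique because $\H_z\succeq\mu\I$.

The key point is that, at the codeword of a sample, the pieces designed for other samples do not interfere.

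\begin{Lem}
\label{lem:consistent}
If $T\in\cS$ and $z\in T$, then $f(w_T,z)\leq\varphi(T)+3\eta$.
\end{Lem}

\begin{proof}
Fix $S\in\cS$. If $z\notin S$, then $z\in S\triangle T$, and (a) and (c) give $q_{S,z}(w_T)\leq\eta$.

Let $z\in S$, and write $a=|S\setminus T|$, $b=|T\setminus S|$ and $j=a+b$. By (a),
\[
\ip{\bar u_S}{w_T}\leq G(j)\Big(1-\frac a{|S|}\Big)+\eta,\qquad\ip{u_{S,z}}{w_T}\geq G(j)-\eta.
\]
By (d), \eqref{eq:mu} and $|S|\leq2n$, we have $G(j)/|S|\geq16\sigma\mu^2M/\max\{j,M\}$. Also $\varphi(S)-\varphi(T)=2\sigma\mu^2(a-b)$. Combining these facts with (b), we obtain
\[
q_{S,z}(w_T)-\varphi(T)\leq2\sigma\mu^2\left[a-b+\min\{j,M\}-\frac{8aM}{\max\{j,M\}}\right]+3\eta.
\]
If $j\leq2M$, the bracket is at most $a-b+j-4a=-2a\leq0$. If $j>2M$, we use $|a-b|=\big||S|-|T|\big|\leq M$. It gives $a\geq(j-M)/2\geq j/4$, so the bracket is at most $M+M-2M=0$.
\end{proof}

Fix an integer $k\in[n,n+M]$. With probability at least $1-\binom{2n}2n^{-3}\geq1-2/n$, the observations $Z_1,\dots,Z_k$ are distinct and form a set $S\in\cS$. The linear terms of the pieces $q_{S,z}$, $z\in S$, sum to zero. Hence
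\[
\widehat F_k(w)\geq\frac1{|S|}\sum_{z\in S}q_{S,z}(w)\geq\varphi(S)+\frac{\sigma\mu}2\|w-w_S\|^2\quad\text{for all }w\in\W.
\]
On the other hand, $\widehat F_k(w_S)\leq\varphi(S)+3\eta$ by Lemma \ref{lem:consistent}. It follows that $\|\widehat w_k-w_S\|^2\leq6\eta/(\sigma\mu)=o(1)$. Since $P\H_Z\preceq3\mu\I$,
\[
|F(\widehat w_k)-F(w_S)|\leq4\sqrt{3\mu}\,\|\widehat w_k-w_S\|=o(\sqrt\mu).
\]
It remains to compare $w_S$ with the origin. For $z\notin S$, properties (a) and (d) with $T=S$ give
\[
f(w_S,z)\geq q_{S,z}(w_S)\geq\sqrt\mu/2-\eta-\mu.
\]
For $z\in S$ we have $f(w_S,z)\geq q_{S,z}(w_S)\geq-2\eta$, and the set $S$ has probability at most $2/n^2$. Thus $F(w_S)\geq(1/2-o(1))\sqrt\mu$. Meanwhile, (c) gives $F(0)\leq n^{-1/2}+\mu$, which is $o(\sqrt\mu)$ because $\sqrt\mu\geq n^{-3/8}$. We conclude that
\[
F(\widehat w_k)-F(w^*)\geq F(\widehat w_k)-F(0)\geq\frac{\sqrt\mu}4=\frac1{4n^{1/4}M^{1/8}}.
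\]
For $M=n^{2/3}$ the right-hand side equals $n^{-1/3}/4$. This accounts for the polynomial term of $\psi$.

\subsection{Proof of Lemma \ref{lem:code}}
\label{sec:code}

We use the first $n^3$ coordinates of $\R^d$; all vectors and projectors vanish on the others. The coordinates are generated independently, each by the following procedure.
\begin{itemize}
\item Choose a scale $p$. With probability $1/2$ let $p=\mu$. Otherwise let $p=\max\{\theta^2/M,1/n\}$, where $\theta$ is uniform on $[0,1]$. By \eqref{eq:mu}, $1/n\leq p\leq\mu$ in both cases.
\item Choose $J\subset\Z$ by including each element independently with probability $p$.
\item Independently, choose a uniformly random function $\chi$ from the subsets of $\Z$ to $\{-1,1\}$, and put $\xi_S=\chi(S\cap J)$.
\end{itemize}
In this coordinate, the entries of $w_S$, of $u_{S,z}$ and of the diagonal matrix $\Pi_z$ are, respectively,
\[
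n^{-3/2}\xi_S,\qquad n^{-3/2}p^{-1/2}\,\ind\{z\in J\}\,\xi_S,\qquad\ind\{z\in J\}.
\]
Then $\|w_S\|=1$ and $\Pi_zu_{S,z}=u_{S,z}$. We define $G(j)=\E\big[\sqrt p\,(1-p)^j\big]$.

We begin with (d). The case $p=\mu$ gives $G(0)\geq\sqrt\mu/2$. Let $K=\max\{j,M\}$, and note that $j\leq4n$. With probability $\frac14\sqrt{M/K}$, the second case occurs and $\frac12\sqrt{M/K}\leq\theta\leq\sqrt{M/K}$. On this event $p\geq1/(4K)$ and $pj\leq4$, so that $(1-p)^j\geq e^{-2pj}\geq e^{-8}$. Therefore $G(j)\geq c_0\sqrt M/K$.

For the other properties we use Bernstein's inequality: if $|Y|\leq B$ and $\E Y^2\leq V$, then the average of $n^3$ independent copies of $Y$ differs from $\E Y$ by more than $x$ with probability at most $2\exp(-cn^3\min\{x^2/V,x/B\})$, where $c>0$ is an absolute constant. Each quantity in the following table is such an average.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l|c|c|c}
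\text{quantity}&Y&\E Y&B&V&x\\\hline
\ip{u_{S,z}}{w_T}&p^{-1/2}\ind\{z\in J\}\xi_S\xi_T&G(j)\,\ind\{z\notin S\triangle T\}&\sqrt n&1&\eta\\
\|w_S-w_T\|_z^2&(\ind\{z\in J\}+\mu)(\xi_S-\xi_T)^2&\leq4\mu^2\min\{j,M\}&8&64&\eta\\
\|u_{S,z}\|^2&p^{-1}\ind\{z\in J\}&1&n&n&1\\
\|\bar u_S\|^2&p^{-1}|S\cap J|^2/|S|^2&\leq2\mu&n&2n\mu&\mu\\
\|w_S\|_z^2&\ind\{z\in J\}+\mu&\leq2\mu&2&4&\mu
\end{array}
\]
The means in the first two rows follow from $\E[\xi_S\xi_T\mid p,J]=\ind\{J\cap(S\triangle T)=\emptyset\}$. In the second row we assume that $z\in S\cap T$, and then
\[
\E Y=2\,\E\big[(p+\mu)(1-(1-p)^j)\big]\leq4\mu\min\{\mu j,1\}\leq4\mu^2\min\{j,M\}.
\]
In the fourth row, $\E Y\leq\E p+1/|S|\leq2\mu$. Finally, the matrix $P\Pi_Z$ is diagonal with entries $|J|/n^3$. Given $p$, such an entry is an average of $n^3$ Bernoulli variables with mean at most $\mu$, and we apply the inequality with $B=V=1$ and $x=\mu$.

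Since $\mu\geq n^{-3/4}$ and $\eta\geq n^{-7/8}$, in every case $n^3\min\{x^2/V,x/B\}\gtrsim n^{5/4}$. Since $|\cS|\leq n^{6n}$, there are at most $6n^{12n+3}$ averages to control. By the union bound, (a), (b) and (c) hold simultaneously with positive probability for large $n$. \qed

\subsection{The logarithmic term}

Let $p=\min\{1/2,(\log d)/(8n)\}$, and let $Z\subset\{1,\dots,d\}$ contain each element independently with probability $p$. Denote by $\Pi_z$ the projector onto the coordinates in $z$, and by $\one$ the vector of ones. With $\tau=1/(4nd)$, put
\[
f(w,z)=\|\Pi_zw\|+\frac12\|\Pi_zw\|^2+\frac\tau2\|w-\one\|^2,\qquad\H_z=\Pi_z+\tau\I.
\]
Each of the three terms is $1$-Lipschitz in $\|\cdot\|_z$ on the ball. Thus Assumption \ref{as:local} holds with $\sigma=1$ and $L=3$, and the ERM is unique.

Fix $k\leq2n$, and let $U$ be the set of coordinates that belong to none of $Z_1,\dots,Z_k$. Its size is binomial with mean at least $de^{-4np}\geq\sqrt d$. By Chebyshev's inequality, $|U|\geq\sqrt d/2$ with probability at least $1-4/n$. On this event $p|U|\geq1$.

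Split $w\in\W$ as $w'+w''$, with $w'$ supported on $U$ and $w''$ on its complement. Since $\sum_{i\leq k}\|\Pi_{Z_i}w\|\geq\|w''\|$,
\[
\widehat F_k(w)\geq\Big(\frac1k-\tau\sqrt d\Big)\|w''\|+\frac\tau2\|w'-\one\|^2\geq\frac\tau2\|w'-\one\|^2,
\]
with equality throughout if $w''=0$. Hence $\widehat w_k$ is the unit vector with equal positive entries on $U$ and zeros elsewhere.

For a new observation $Z$, the variable $\nu=|Z\cap U|$ is binomial with mean $p|U|\geq1$, so $\E\nu^2\leq2(\E\nu)^2$. H\"older's inequality gives $\E\sqrt\nu\geq(\E\nu)^{3/2}(\E\nu^2)^{-1/2}\geq\sqrt{p|U|/2}$. As $\|\Pi_Z\widehat w_k\|^2=\nu/|U|$ and $p\geq1/(8n)$, we obtain
\[
F(\widehat w_k)-F(0)\geq\sqrt{\frac p2}-\frac1{8n}\geq\frac{\sqrt p}2\gtrsim\min\left\{1,\sqrt{\frac{\log d}n}\right\}.
\]
This completes the proof of Theorem \ref{th:lower}. \qed

\section{Conclusion}

Over an ellipsoid, local norms make every ERM consistent as soon as $n\gg\log d$. For $d\geq n^3$ we have found the worst-case excess risk up to constant factors, both at a single sample size and on average over any number $M\leq n$ of consecutive ones. Three questions remain open. First, we have not determined the rate for $\sqrt n\ll d<n^3$, where our upper bounds hold but the code of Lemma \ref{lem:code} is not available. Second, we do not know whether the term $\sqrt{\log(1/\delta)/n}$ in Theorem \ref{th:upper} can be replaced by $\log(1/\delta)/n$, as in \eqref{eq:pz}. This matters only when $\log(1/\delta)\gg n^{1/3}+\log d$. Third, the ball and the cube behave very differently, and it would be interesting to identify the affine parameter of a general convex body that governs ERM with local norms.

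\appendix

\section{Proofs of auxiliary results}
\label{app:aux}

\subsection{Proof of Proposition \ref{prop:normal}}

The substitution $w=w_0+\mathsf Tx$ preserves Assumption \ref{as:local}, with $\H_z$ replaced by $\mathsf T^\top\H_z\mathsf T$. So we may assume that $\W$ is the unit ball. The loss $(\sigma/L^2)f$ satisfies the assumption with the matrices $(\sigma/L)^2\H_z$ and with both constants equal to one.

In this normalization, fix a unit vector $u$ and let $s=\|u\|_z$. The function $t\mapsto f(tu,z)$ is $s^2$-strongly convex on $[-1,1]$, so its slope increases by at least $2s^2$ over this interval. It is also $s$-Lipschitz, so its slope increases by at most $2s$. Hence $s\leq1$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

We use the matrix Chernoff inequality \citep[Theorem 1.1]{tropp12} in the following form. If $\mathsf X_i$ are independent $d\times d$ matrices with $0\preceq\mathsf X_i\preceq r\I$ and $\sum_i\E\mathsf X_i=\I$, then $\sum_i\mathsf X_i\succeq\I/2$ with probability at least $1-de^{-1/(8r)}$. Take
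\[
\mathsf B=k\Sigma+m\I,\qquad\mathsf X_i=\mathsf B^{-1/2}\Big(\H_{Z_i}+\frac mk\I\Big)\mathsf B^{-1/2},\quad1\leq i\leq k.
\]
Since $\H_z\preceq\I$ and $m\leq k$, the conditions hold with $r=2/m$. Thus $\A_k\succeq\mathsf B/2\succeq k\Sigma/2$ with probability at least $1-de^{-m/16}$.

Any ERM satisfies $\widehat F_k(\widehat w_k)\leq\widehat F_k(v_k)$, and hence $R_k(\widehat w_k)-R_k(v_k)\leq m/2$. By \eqref{eq:growth}, $\|\widehat w_k-v_k\|_{\A_k}^2\leq m$. On $\Omega_k$ this gives $\|\widehat w_k-v_k\|_\Sigma^2\leq2m/k$, and it remains to apply \eqref{eq:lip}. \qed

\end{document}
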